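\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CDL}{\mathrm{CDL}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\allowdisplaybreaks

\title{Optimal Calibration Decision Loss on Every Time Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Calibration Decision Loss ($\CDL$) is the largest average payoff that a payoff-bounded decision maker gives up by trusting a sequence of predictions. \citet{hw} gave an online algorithm with expected $\CDL$ of $O(\log T/\sqrt T)$ over $T$ rounds. This protects only decision makers who take part in all rounds. We give an algorithm that, with probability $1-\delta$, has $\CDL$
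\[
O\left(\sqrt{\frac{\ln(eT/|I|)+\ln(1/\delta)}{|I|}}\right)
\]
simultaneously on every window $I$ of consecutive rounds. A matching lower bound holds for every window length and every $\delta\le 1/32$. The algorithm knows neither $T$ nor $\delta$ and uses $O(\log^4T)$ arithmetic operations per round. The same predictions have Expected Calibration Error $\tilde O(|I|^{-1/3})$ and squared calibration error $\tilde O(|I|^{-2/3})$ on every window. If windows are replaced by arithmetic progressions, we show that no polynomial rate is possible.
\end{abstract}

\section{Introduction}

A weather service announces the chance of rain every morning for $T$ days. It is calibrated if each announced value $q$ is followed by rain on a $q$ fraction of the days on which it is announced. A listener who treats calibrated predictions as true probabilities cannot gain by reinterpreting them, whatever her decision task is. This promise concerns the average over all $T$ days, while most listeners are present for only some of them.

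\begin{example}\label{ex:season}
The first $T/2$ days are dry, the remaining days are rainy, and the prediction is always $1/2$. The predictions are perfectly calibrated. A visitor arrives for the second half. She carries an umbrella when the prediction exceeds $1/2$, and earns $1$ when her choice matches the weather and $0$ otherwise. She earns $0$ every day. Predictions calibrated on the days of her visit would have earned her $1$ every day.
\end{example}

We ask for one sequence of predictions that every decision maker can trust, regardless of her task, her arrival time, and the length of her stay.

\subsection{The Decision Loss on a Window}

\citet{hw} measure miscalibration by the Calibration Decision Loss ($\CDL$). It equals the largest average swap regret of a best-responding decision maker with payoffs in $[0,1]$ and any number of actions. Their main theorem gives a polynomial-time algorithm with expected $\CDL$ of $O(\log T/\sqrt T)$ against any adversary.

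A \emph{window} is a nonempty set $I$ of consecutive rounds, and $\CDL(I)$ is the $\CDL$ computed from the rounds in $I$ alone. In online learning, a guarantee on all windows usually follows from a general reduction that treats each window as one more expert or conditioning event. For $\CDL$ there is an obstacle: windows of different lengths call for different numbers of prediction values, or \emph{buckets}.

\begin{example}\label{ex:sweep}
Suppose the predictor is told the true probability of rain and rounds it to the nearest multiple of $1/k$. If the probability stays halfway between two buckets, the $\CDL$ of a long window is of order $1/k$. An error near $T^{-1/2}$ on the full horizon therefore needs $k\gtrsim\sqrt T$. Now let the probability visit the buckets in $[1/4,3/4]$ one after another. This gives a window of about $k/2$ rounds in which no bucket is repeated. Every empirical frequency in the window is $0$ or $1$, and its $\CDL$ is a constant.
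\end{example}

So the predictions must be precise in the long run, and yet take few distinct values in every short stretch.

\subsection{Results Overview}

Our main result is that these two requirements can be met together at no cost in the rate.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized online binary prediction algorithm, taking no parameters, with the following property. For every adversary, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ all windows $I\subseteq[T]$ satisfy
\begin{equation}\label{eq:main}
\CDL(I)\le C\sqrt{\frac1{|I|}\ln\frac{eT}{\delta|I|}}.
\end{equation}
On the same event, all windows $I\subseteq[T]$ satisfy
\begin{equation}\label{eq:other}
\ECE(I)\le C\left(\frac{\ln(eT/\delta)}{|I|}\right)^{1/3},\qquad
K_2(I)\le C\ln(eT)\left(\frac{\ln(eT/\delta)}{|I|}\right)^{2/3}.
\end{equation}
In round $t$ the algorithm uses $O(\log^4(t+1))$ arithmetic operations and at most one biased coin.
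\end{theorem}

Here $\ECE$ and $K_2$ are the average absolute and squared biases of the buckets (Section~\ref{sec:prelim}). Integrating \eqref{eq:main} over $\delta$ gives
\[
\E\left[\max_{I\subseteq[T]}\ \CDL(I)\sqrt{\frac{|I|}{\ln(eT/|I|)}}\right]=O(1),
\]
where the maximum is over windows. The single term $I=[T]$ already gives the theorem of \citet{hw} without its factor $\log T$.

\paragraph{Optimality.} The bound \eqref{eq:main}, capped at $1$, is tight up to the constant for all $T$, all window lengths, and all $\delta\le1/32$ (Theorem~\ref{thm:lower}). The lower bound applies even to an algorithm designed for one window length. We do not claim that \eqref{eq:other} is tight.

\paragraph{Changing tasks.} Cut $[T]$ in hindsight into $k$ windows of lengths $L_1,\dots,L_k$, and choose a separate task and swap function for each. By \eqref{eq:main} and Cauchy--Schwarz, the total gain from swapping is at most
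\[
C\Big(k\sum_iL_i\ln\frac{eT}{\delta L_i}\Big)^{1/2}\le C\sqrt{kT\ln(ek/\delta)}.
\]

\paragraph{Windows are special.} No algorithm has expected $\CDL$ at most $|X|^{-\gamma}\operatorname{polylog}(T)$ on all arithmetic progressions $X\subseteq[T]$, for any $\gamma>0$ (Proposition~\ref{prop:ap}). There are only polynomially many progressions. Thus Theorem~\ref{thm:main}, even with extra logarithms, cannot follow from a result about arbitrary polynomial-size families of subsequences.

\subsection{Technical Overview}

In each round the algorithm chooses a prediction $p_t$ together with an auxiliary value $x_t$, which plays the role of the true probability of the state $\theta_t$. The bias of a bucket splits into a \emph{rounding error} $\sum(x_t-p_t)$ and a \emph{noise} $\sum(\theta_t-x_t)$.

\paragraph{Reversible refinement.} The buckets are the midpoints of dyadic intervals of all widths, arranged in a binary tree. Each bucket keeps a signed counter of its rounding error. It passes a value to a child only if its counter is full and the value would make it overflow. Values that drain the counter are still accepted. Hence a steady probability moves down to a precise bucket, while a rapidly varying one is absorbed by a coarse bucket. Before a bucket can switch from one child to the other, its counter must cross its entire range. This limits the number of buckets used in any window, whatever happened before the window (Lemma~\ref{lem:few}).

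\paragraph{Pooling the noise.} A union bound over buckets would lose logarithmic factors. We instead bound the total noise in each group of nearby buckets. Each group has a clock that ticks only when the group is used. At a given scale, at most $T/L$ dyadic blocks of $L$ ticks are ever started, over all groups together. So a single cost of order $\ln(eT/L)$ pays for both the position of the window and the position of the decision maker's threshold.

\subsection{Paper Organization}

Section~\ref{sec:prelim} defines the error metrics and the online problem. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} presents the algorithm and proves Theorem~\ref{thm:main}, with the calculation for $\ECE$ and $K_2$ in Appendix~\ref{app:other}.

\subsection{Related Work}

\subsubsection{Calibration for Decision Making}

\citet{ucal} control the external regret of all payoff-bounded decision makers, and \citet{rs} control their swap regret with a dependence on the number of actions. \citet{hw} remove that dependence. We use their bucket-wise bound on $\CDL$ (Lemma~\ref{lem:v}), which rests on the V-shaped decomposition of \citet{li} and \citet{ucal}. The rate $\tilde O(T^{-1/2})$ has since been extended to convex Lipschitz losses by \citet{hsw} and to hypothesis-valued comparators by \citet{oko}. \citet{full} and \citet{lss} obtain $\tilde O(T^{-2/3})$ rates for versions of $K_2$. These results concern the full horizon.

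\subsubsection{Guarantees on All Windows}

Regret on all windows was studied by \citet{hs} and \citet{dgs}. Our blocks are the geometric covering intervals of the latter, run on local clocks. The closest forecasting result that we know is due to \citet{blr}, who build on \citet{nrrx}. They obtain swap regret bounds on all windows for a given finite set of agents, and allow vector outcomes and constraints. Their bounds grow polynomially with the number of actions, so they do not bound $\CDL$. \citet{llr} and \citet{hmrz} adapt the full-horizon calibration error to the non-stationarity of the states, which is a different goal. The penalty $\ln(eT/|I|)$ is familiar from multiscale testing \citep{ds}.

\subsubsection{Online Calibration Algorithms}

\citet{fv} showed that online calibration is possible, and the classical rate for $\ECE$ is $O(T^{-1/3})$. On the full horizon, \citet{dagan} improved the exponent, and \citet{noarov} characterized the optimal one through a combinatorial game.

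Several of our ingredients have precedents. \citet{dagan} reuse a bucket to cancel its bias, \citet{hsw} use buckets of several scales at once, and \citet{hmrz} refine a bucket once it has been played often. Choosing predictions so that a skeptic's capital does not grow is defensive forecasting \citep{vts}, and randomizing across a sign change goes back to \citet{foster}. \citet{oko} uses second-order exponential weights that factor over buckets, as our tests do. Our contribution is the counter tree with its bound on the buckets used in a window, and the local-clock analysis that turns this bound into the optimal rate.

\section{Preliminaries}\label{sec:prelim}

We write $[T]=\{1,\dots,T\}$ and $(y)_+=\max\{y,0\}$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Online Binary Calibration}

In round $t$ the predictor draws $p_t\in[0,1]$ and the adversary chooses $\theta_t\in\{0,1\}$. The adversary knows the algorithm and everything from earlier rounds, including the predictor's coins. It does not see the coin of round $t$.

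\subsection{Measures of Calibration Error}

Let $X$ be a finite nonempty set of rounds. For each value $q$ predicted in $X$, let $n_q$ be the number of rounds of $X$ with $p_t=q$. Let $\hat q$ be the average state in these rounds, and let $G_q=n_q|\hat q-q|$. Then
\[
\ECE(X)=\frac1{|X|}\sum_qG_q,\qquad K_2(X)=\frac1{|X|}\sum_q\frac{G_q^2}{n_q}.
\]
A scoring rule $S:[0,1]\times\{0,1\}\to[0,1]$ is \emph{proper} if $p=y$ maximizes $\E_{\theta\sim y}S(p,\theta)$ for every $y\in[0,1]$. Proper scoring rules are exactly the payoffs of decision makers who best respond to the prediction.

\begin{definition}[\citealp{hw}]
The Calibration Decision Loss on $X$ is
\begin{equation}\label{eq:cdl}
\CDL(X)=\frac1{|X|}\sup_{S}\ \sup_{\sigma:[0,1]\to[0,1]}\ \sum_{t\in X}\big[S(\sigma(p_t),\theta_t)-S(p_t,\theta_t)\big],
\end{equation}
where $S$ ranges over proper scoring rules with values in $[0,1]$.
\end{definition}

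By properness, the inner supremum is attained at $\sigma(q)=\hat q$. For $S(p,\theta)=1-(p-\theta)^2$ it equals $|X|K_2(X)$, so $K_2\le\CDL\le1$. Each of $|X|\CDL(X)$, $|X|\ECE(X)$ and $|X|K_2(X)$ is a supremum of sums over $t\in X$. Hence each is \emph{subadditive} under disjoint unions.

\subsection{Reduction to a Single Threshold}

The next lemma is due to \citet{hw}. They state its bucket-wise part for a uniform grid, so we include a proof.

\begin{lemma}\label{lem:v}
For every $X$, we have $|X|\CDL(X)\le2\sup_{\mu\in[0,1]}\sum_q\big(G_q-n_q|q-\mu|\big)_+$.
\end{lemma}

\begin{proof}
Fix $S$ and let $\varphi(p)=S(p,1)-S(p,0)\in[-1,1]$. By properness,
\[
\E_{\theta\sim y}S(y,\theta)=\max_p\{S(p,0)+y\varphi(p)\}.
\]
This is a convex Lipschitz function of $y$ with subgradient $\varphi(y)$. So $\varphi$ is nondecreasing, and replacing $q$ by $\hat q$ gains $n_q\int_q^{\hat q}(\varphi(y)-\varphi(q))\,dy$.

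For $z\in[-1,1]$ let $\mu(z)=\sup(\{0\}\cup\{y:\varphi(y)<z\})$. If $z$ lies strictly between $\varphi(q)$ and $\varphi(y)$, then $\mu(z)$ lies weakly between $q$ and $y$. Therefore
\[
|\varphi(y)-\varphi(q)|\le\int_{-1}^1\ind{\mu(z)\text{ is between }q\text{ and }y}\,dz.
\]
Integrating over $y$ between $q$ and $\hat q$ bounds the gain by $\int_{-1}^1(G_q-n_q|q-\mu(z)|)_+\,dz$. Now sum over $q$.
\end{proof}

\section{Lower Bounds for Calibration Decision Loss}\label{sec:lower}

\subsection{Windows of a Given Length}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $1\le L\le T$ and $0<\delta\le1/32$. If the states are independent fair coins, then for every predictor, with probability at least $\delta$ some window $I\subseteq[T]$ of length $L$ has
\[
\CDL(I)\ge c\min\left\{1,\sqrt{\frac1L\ln\frac{eT}{\delta L}}\right\}.
\]
\end{theorem}

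\begin{proof}
Let $S(p,\theta)$ be $1$ if $\theta=\ind{p>1/2}$ and $0$ otherwise. The variables $\xi_t=1-2S(p_t,\theta_t)$ are independent uniform signs for every predictor. On a window of length $L$, one of the constant predictions $0$ and $1$ scores at least $L/2$. Thus $\CDL(I)\ge\frac1{2L}\sum_{t\in I}\xi_t$.

Take $n=\lfloor T/L\rfloor$ disjoint windows, and let $k=\min\{L,\lfloor\log_{16}(n/(2\delta))\rfloor\}\ge1$. Split each window into $k$ parts of length at least $L/(2k)$. A sum of $l$ signs has second moment $l$ and fourth moment at most $3l^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt l/2$ with probability at least $3/32>1/16$. If this happens in all $k$ parts of $I$, then $\CDL(I)\ge\sqrt{k/(32L)}$. Some window has this property with probability at least
\[
1-\exp(-n16^{-k})\ge1-e^{-2\delta}\ge\delta.
\]
Finally, $\lfloor\log_{16}\frac n{2\delta}\rfloor\ge\frac12\log_{16}\frac T{4\delta L}$, which is $\Omega(\ln\frac{eT}{\delta L})$ because $\frac T{\delta L}\ge32$.
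\end{proof}

\subsection{Arithmetic Progressions}

\begin{proposition}\label{prop:ap}
Let $k\ge2$ divide $T$. There is a product distribution on states under which every predictor satisfies at least one of the following:
\begin{itemize}
\item some residue class $X\subseteq[T]$ modulo $k$ has $\E[\CDL(X)]>1/(64k^2)$;
\item some window $I$ of length $k$ has $\E[\CDL(I)]\ge1/128$.
\end{itemize}
\end{proposition}

For $\gamma\in(0,1]$, taking $k=\Theta(T^{\gamma/4})$ rules out the rate $|X|^{-\gamma}\operatorname{polylog}(T)$ on all progressions.

\begin{proof}
Let $\theta_t$ have mean $y_t=\frac14+\frac j{2k}$, where $j\in[k]$ and $t\equiv j\pmod k$. Suppose the first alternative fails. On a residue class $X$, use the quadratic score in \eqref{eq:cdl} and swap every prediction to the common mean. This gives $|X|\,\E[\CDL(X)]\ge\sum_{t\in X}\E(p_t-y_t)^2$. Summing over the classes,
\[
\sum_{t\le T}\E(p_t-y_t)^2\le\frac{T}{64k^2}.
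\]
Call round $t$ \emph{bad} if $|p_t-y_t|\ge1/(4k)$, and \emph{good} otherwise. The expected number of bad rounds is at most $T/4$. So some window $I$ of length $k$ has a number $Y$ of bad rounds with $\E Y\le k/4$.

The good rounds of $I$ have distinct predictions, all in $[1/8,7/8]$. Each bad round shares its prediction with at most one of them. Hence at least $k-2Y$ good rounds are alone in their bucket within $I$, and each adds at least $1/64$ to $kK_2(I)$. It follows that $\E[\CDL(I)]\ge\E[K_2(I)]\ge1/128$.
\end{proof}

\section{Minimizing Calibration Decision Loss on Every Window}\label{sec:upper}

We first work with a known horizon $N=4^D$, where $D\ge1$ is an integer. Sections~\ref{sec:tree} and~\ref{sec:attr} are deterministic. They define the moves available to the algorithm and reduce $\CDL$ to a measure of noise. Section~\ref{sec:alg} chooses moves that keep the noise small, and Section~\ref{sec:proof} completes the proof.

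\subsection{A Tree of Counters}\label{sec:tree}

Consider the complete binary tree with depths $0,\dots,D$. A node $v$ at depth $j$ corresponds to a closed dyadic interval $J_v\subseteq[0,1]$ of length $2^{-j}$, and its children correspond to the two halves of $J_v$. The midpoints $c_v$ of the intervals are distinct, and they are our buckets. Define
\[
h_j=D-j+1,\qquad H_j=h_j4^j.
\]
Note that $H_{j+1}\ge2H_j$ for $j<D$, and $H_D=N$. Every node has an integer counter $z_v$, initially $0$.

\begin{definition}[Legal moves]\label{def:legal}
The \emph{active path} of a round is determined by the counters at the start of the round. It begins at the root. From a node $v$ at depth $j$, it enters the right child if $z_v=H_j$, enters the left child if $z_v=-H_j$, and stops otherwise.

The \emph{cell} of the last node $v$ on the path is $J_v$. The cell of any other node on the path is the closed half of its interval that the path does not enter.

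A \emph{legal move} is a pair $(v,x)$, where $v$ is on the active path and $x$ is an endpoint of its cell. The move predicts $c_v$ and adds $2^{j+1}(x-c_v)\in\{-1,0,1\}$ to $z_v$, where $j$ is the depth of $v$.
\end{definition}

If $z_v=H_j$, the cell of $v$ is the left half of $J_v$, so a legal move cannot increase $z_v$. The case $z_v=-H_j$ is symmetric. Hence $|z_v|\le H_j$ at all times. At the start of a round $t\le N$ we also have $|z_v|<N=H_D$, so the path stops by depth $D$. The cells cover $[0,1]$ and have disjoint interiors.

Fix any sequence of legal moves $(v_t,x_t)$ and states $\theta_t$ for $t\in[N]$. For $X\subseteq[N]$, let $n_v(X)$ count the rounds of $X$ with $v_t=v$, and let $V(X)$ be the number of distinct nodes used in $X$. The rounding error and the noise of $v$ are
\[
R_v(X)=\sum_{t\in X:\,v_t=v}(x_t-c_v),\qquad M_v(X)=\sum_{t\in X:\,v_t=v}(\theta_t-x_t).
\]
The bias of bucket $c_v$ is $|R_v(X)+M_v(X)|$. On a window $I$, the quantity $2^{j+1}R_v(I)$ is the net change of $z_v$. So every node $v$ at depth $j$ satisfies
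\begin{equation}\label{eq:round}
|R_v(I)|\le\min\{n_v(I)2^{-j-1},\ h_j2^j\}.
\end{equation}

The following lemma is the key property of the tree. It holds for any state of the counters at the start of the window.

\begin{lemma}[Few buckets in a window]\label{lem:few}
Let $I$ be a window of length $L$, let $u$ be a node at depth $i$, and let $i\le j\le D$. At most $h_i(2^{j-i}+L/H_j)$ nodes of the subtree rooted at $u$ are used in $I$.
\end{lemma}

\begin{proof}
Let $A_l$ be the set of depth-$l$ nodes of the subtree that lie on the active path in some round of $I$. Every used node of the subtree belongs to some $A_l$. For $i\le l\le j$ we have $|A_l|\le2^{j-i}$.

The parent of a node in $A_{l+1}$ is in $A_l$. Suppose both children of $v\in A_l$ are in $A_{l+1}$. Then $z_v=H_l$ at the start of one round of $I$, and $z_v=-H_l$ at the start of another. This forces $n_v(I)\ge2H_l$, which can hold for at most $L/(2H_l)$ nodes. Thus $|A_{l+1}|\le|A_l|+L/(2H_l)$.

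Since $\sum_{l=j}^D1/(2H_l)\le1/H_j$, all of the $h_i$ sets $A_i,\dots,A_D$ have size at most $2^{j-i}+L/H_j$.
\end{proof}

\subsection{Attributing CDL to Groups of Buckets}\label{sec:attr}

For a node $u$ with $J_u=[y,y']$, define its \emph{group} as $\Gamma_u=\{v:c_v\in[y,y')\}$. The groups of any one depth partition the set of all nodes. If $u$ has depth $i$, then the midpoint of every node of smaller depth is a multiple of $2^{-i}$. Hence $\Gamma_u$ consists of the subtree rooted at $u$ and at most one other node, whose midpoint is $y$.

For a window $I$, write $I_u=\{t\in I:v_t\in\Gamma_u\}$. For $X\subseteq[N]$ and $\eta>0$, define the \emph{excess noise}
\[
Z(X,\eta)=\sum_v\big(|M_v(X)|-\eta\,n_v(X)\big)_+.
\]
It is subadditive in $X$ and vanishes for $\eta\ge1$. Moreover, for all $\eta,\eta'>0$,
\begin{equation}\label{eq:rate}
Z(X,\eta)\le\sum_v|M_v(X)|\le Z(X,\eta')+\eta'|X|.
\end{equation}

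\begin{lemma}\label{lem:attr}
For every window $I$ of length $L$ and every $m\in\{0,\dots,D\}$,
\[
L\cdot\CDL(I)\le12h_m2^m+3L2^{-m}+18\sum_{i=0}^m\ \max_{u\text{ at depth }i}Z(I_u,2^{-i}).
\]
\end{lemma}

\begin{proof}
Fix $\mu\in[0,1]$, put $d_v=|c_v-\mu|/2$, and omit the argument $I$. The sum in Lemma~\ref{lem:v} is at most
\[
\sum_v(|R_v|-n_vd_v)_++\sum_v(|M_v|-n_vd_v)_+.
\]

Consider the first sum. By \eqref{eq:round}, a node at depth $j$ contributes only if $|c_v-\mu|<2^{-j}$, and there are at most two such nodes at each depth. So the depths below $m$ contribute at most
\[
\sum_{j<m}2h_j2^j\le2^{m+1}\sum_{s\ge1}(h_m+s)2^{-s}\le6h_m2^m.
\]
By \eqref{eq:round} again, the depths $j\ge m$ contribute at most $L2^{-m-1}$ in total.

For the second sum, let the \emph{class} of $v$ be the smallest $i\in\{0,\dots,m-1\}$ with $2^{-i}\le d_v$, or $m$ if there is none. A node of class $i$ has $d_v<2^{1-i}$, that is, $|c_v-\mu|<4\cdot2^{-i}$. So class $i$ is covered by at most nine groups of depth $i$. A node of class $i<m$ contributes at most $(|M_v|-2^{-i}n_v)_+$. A node of class $m$ contributes at most $(|M_v|-2^{-m}n_v)_++2^{-m}n_v$. The second sum is therefore at most
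\[
L2^{-m}+9\sum_{i=0}^m\ \max_{u\text{ at depth }i}Z(I_u,2^{-i}).
\]
Add these bounds and apply Lemma~\ref{lem:v}.
\end{proof}

\subsection{Efficient CDL Minimization Algorithm}\label{sec:alg}

\paragraph{Local clocks.} For each node $u$, number the rounds with $v_t\in\Gamma_u$ as $1,2,\dots$ in order. For $0\le k\le2D$ and $1\le\ell\le N$, the \emph{block} $(u,k,\ell)$ is the set of these rounds with numbers in $\{\ell2^k,\dots,(\ell+1)2^k-1\}$. We need two facts.
\begin{enumerate}
\item[(B1)] For fixed $i$ and $k$, at most $N/2^k$ blocks $(u,k,\ell)$ with $u$ at depth $i$ are nonempty. Indeed, because $\ell\ge1$, a group used $n$ times has at most $n/2^k$ nonempty blocks with this $k$. The groups of depth $i$ are used $N$ times in total.
\item[(B2)] For a window $I$, the set $I_u$ is a disjoint union of blocks $(u,k,\ell)$ of size $2^k\le|I|$, with at most two for each $k$. Indeed, the numbers of the rounds in $I_u$ form an interval of positive integers, and we take its maximal dyadic subintervals.
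\end{enumerate}

\paragraph{Tests.} A \emph{test} $\tau=(u,k,\ell,a)$ consists of a block and an integer $a\in[D]$. If $u$ has depth $i$, the test has weight
\[
\pi_\tau=\tfrac18\,(2^k/N)^2\,2^{i-D}\,2^{a-D}.
\]
By (B1), on every transcript the tests with nonempty blocks have total weight at most
\begin{equation}\label{eq:mass}
\frac18\Big(\sum_{k=0}^{2D}\frac{2^k}N\Big)\Big(\sum_{i=0}^D2^{i-D}\Big)\Big(\sum_{a=1}^D2^{a-D}\Big)\le1.
\end{equation}
For $v\in\Gamma_u$, let $F^\pm_{\tau,v}$ be the product of $1\pm2^{-a}(\theta_t-x_t)$ over the rounds played so far that lie in the block of $\tau$ and have $v_t=v$. An empty product is $1$. The \emph{capital} of $\tau$ and the \emph{potential} are
\[
W_\tau=\prod_{v\in\Gamma_u}\frac{1+F^+_{\tau,v}+F^-_{\tau,v}}3,\qquad\Phi=1+\sum_\tau\pi_\tau(W_\tau-1).
\]
Write $\Phi_t$ for the potential after round $t$, so that $\Phi_0=1$.

Let $\mathcal T_t(v)$ be the set of tests whose block would contain round $t$ if $v_t=v$. This set is known at the start of round $t$. Using the values at that time, define
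\begin{equation}\label{eq:g}
g_t(v)=\sum_{\tau=(u,k,\ell,a)\in\mathcal T_t(v)}\pi_\tau W_\tau\,2^{-a}\,\frac{F^+_{\tau,v}-F^-_{\tau,v}}{1+F^+_{\tau,v}+F^-_{\tau,v}}.
\end{equation}
A round changes at most one factor of each $W_\tau$, so we have the exact identity
\begin{equation}\label{eq:step}
\Phi_t-\Phi_{t-1}=g_t(v_t)(\theta_t-x_t).
\end{equation}
Algorithm~\ref{alg} picks a legal move for which this increment has nonpositive mean.

\begin{algorithm}[ht]
\caption{Window $\CDL$ minimization for $N=4^D$ rounds}\label{alg}
In each round $t=1,\dots,N$:
\begin{enumerate}
\item List the nodes of the active path as $w_1,\dots,w_n$, in the left-to-right order of their cells. Compute $\gamma_j=g_t(w_j)$ by \eqref{eq:g}.
\item If $\gamma_1\le0$, set $(v_t,x_t)=(w_1,0)$.
\item Otherwise, if $\gamma_n\ge0$, set $(v_t,x_t)=(w_n,1)$.
\item Otherwise, take the first $j$ with $\gamma_j>0\ge\gamma_{j+1}$. Let $x_t$ be the common endpoint of the cells of $w_j$ and $w_{j+1}$. Set $v_t=w_j$ with probability $-\gamma_{j+1}/(\gamma_j-\gamma_{j+1})$, and $v_t=w_{j+1}$ with the remaining probability.
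\item \textbf{Output} $p_t=c_{v_t}$ and observe $\theta_t$.
\item Update $z_{v_t}$ as in Definition~\ref{def:legal}. Update the tests in $\mathcal T_t(v_t)$ and the clocks of the groups containing $v_t$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:noise}
Fix an adversary and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} has the following property. For every nonempty block $B=(u,k,\ell)$, with $u$ at depth $i$, and every integer $a\le D$,
\begin{equation}\label{eq:noise}
Z(B,2^{-a})\le2^a\big(2V(B)+\beta\big),\quad\text{where }\beta=3+2\log_2\frac N{2^k}+(D-i)+(D-a)+\log_2\frac1\delta.
\end{equation}
\end{lemma}

\begin{proof}
In Steps 2 and 3, the increment \eqref{eq:step} is nonpositive for both values of $\theta_t$. In Step 4, the past determines $x_t$, and $g_t(v_t)$ has mean zero given the past and $\theta_t$. Hence $\E[\Phi_N]\le1$.

All capitals are positive, and a test with an empty block has capital $1$. So \eqref{eq:mass} implies that $\Phi_N$ is at least the sum of $\pi_\tau W_\tau$ over the tests with nonempty blocks. By Markov's inequality, with probability at least $1-\delta$ all these tests end with $W_\tau\le1/(\delta\pi_\tau)=2^\beta$.

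Assume this event. For $a\le0$ the left side of \eqref{eq:noise} is zero. For $a\ge1$, let $\eta=2^{-a}$ and $\tau=(u,k,\ell,a)$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $F^\pm_{\tau,v}\ge\exp(\pm\eta M_v(B)-\eta^2n_v(B))$. Thus the factor of $W_\tau$ that belongs to $v$ is at least
\[
\tfrac13\exp\big(\eta\,(|M_v(B)|-\eta n_v(B))_+\big),
\]
and it equals $1$ if $v$ is not used in $B$. Multiplying gives $3^{-V(B)}e^{\eta Z(B,\eta)}\le W_\tau\le2^\beta$. Taking logarithms proves \eqref{eq:noise}.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:proof}

We first combine the three lemmas for a known horizon.

\begin{lemma}\label{lem:fixed}
On the event of Lemma~\ref{lem:noise}, every window $I\subseteq[N]$ of length $L$ satisfies
\[
L\cdot\CDL(I)=O(\sqrt{\lambda L}),\qquad\text{where }\lambda=\Big\lceil\log_2\frac{2N}{\delta L}\Big\rceil.
\]
\end{lemma}

\begin{proof}
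If $L<\lambda$, the claim follows from $\CDL\le1$. Otherwise, let $m\in\{0,\dots,D\}$ be the integer with
\[
\lambda4^m\le L<4\lambda4^m.
\]
Both $\lambda$ and $N/L$ are at most $2^{\lambda-1}$. So $4^{D-m}<4\lambda N/L\le4^\lambda$, which gives $h_m\le\lambda$. The first two terms in Lemma~\ref{lem:attr} are therefore $O(\lambda2^m)$, and $\lambda2^m\le\sqrt{\lambda L}$. It remains to show that the third term is also $O(\lambda2^m)$. Fix $s\in\{0,\dots,m\}$ and a node $u$ at depth $i=m-s$.

\emph{Counting buckets.} Apply Lemma~\ref{lem:few} with $j=i+\lceil2s/3\rceil\le m$. We have
\[
h_i\le(1+s)h_m\le(1+s)\min\{\lambda,h_j\},\qquad2^{j-i}\le2\cdot2^{2s/3},\qquad L4^{-j}\le4\lambda2^{2s/3}.
\]
Allowing for the one node of $\Gamma_u$ outside the subtree, we get
\begin{equation}\label{eq:count}
V(I_u)\le1+h_i2^{j-i}+\frac{h_i}{h_j}L4^{-j}\le7\lambda(1+s)2^{2s/3}.
\end{equation}

\emph{Bounding one block.} Decompose $I_u$ by (B2), and let $B$ be one of its blocks. Write its size as $2^k$ with $k=\lfloor\log_2L\rfloor-r$ and $r\ge0$, so that $L2^{-r-1}<2^k\le L2^{-r}$. We apply \eqref{eq:noise} with
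\[
a=m-\max\{s,\lceil r/2\rceil\}\le i.
\]
The terms of $\beta$ satisfy
\[
2\log_2\frac N{2^k}+\log_2\frac1\delta\le2\lambda+2r,\qquad D-i\le\lambda-1+s,\qquad D-a\le\lambda-1+s+r.
\]
Hence $\beta\le5\lambda(1+s+r)$. If $a=i$, then \eqref{eq:noise} bounds $Z(B,2^{-i})$ directly. If $a<i$, then $a=m-\lceil r/2\rceil$, and \eqref{eq:rate} gives
\[
Z(B,2^{-i})-Z(B,2^{-a})\le2^{k-a}=2^a\cdot2^k4^{-a}\le2^a\cdot L2^{-r}\cdot4^{-m}2^{r+1}\le8\lambda2^a.
\]
In both cases, $V(B)\le V(I_u)$ and \eqref{eq:count} imply
\[
Z(B,2^{-i})\le27\lambda(1+s+r)2^{2s/3}\,2^a\le27\lambda2^m(1+s+r)\,2^{-s/6-r/12}.
\]
The last step uses $\max\{s,r/2\}\ge\frac56s+\frac1{12}r$.

\emph{Summing.} There are at most two blocks for each $r$, and $Z$ is subadditive. Therefore
\[
\sum_{i=0}^m\ \max_{u\text{ at depth }i}Z(I_u,2^{-i})\le54\lambda2^m\sum_{s,r\ge0}(1+s+r)2^{-s/6-r/12}=O(\lambda2^m).\qedhere
\]
\end{proof}

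\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide time into consecutive epochs $D=1,2,\dots$ of lengths $4^D$, and run a fresh copy of Algorithm~\ref{alg} in each. This uses neither $T$ nor $\delta$.

\emph{Error bounds.} Let $D^*$ be the epoch containing round $T$, so that $4^{D^*}\le4T$. For the analysis, continue the game to the end of this epoch with arbitrary states. Apply Lemma~\ref{lem:noise} to each epoch $D\le D^*$, conditionally on the earlier epochs, with failure probability $\delta_D=\frac\delta2\,4^{D-D^*}$. These probabilities sum to less than $\delta$, and $4^D/\delta_D\le8T/\delta$ for every $D$. Assume that no failure occurs.

Let $f(y)=y\ln(eT/(\delta y))$, which is increasing on $(0,T]$. By Lemma~\ref{lem:fixed}, a window $I'\subseteq[T]$ inside one epoch has $|I'|\CDL(I')=O(\sqrt{f(|I'|)})$. A general window $I\subseteq[T]$ of length $L$ consists of at most two partial epochs and some complete epochs. The lengths of the complete epochs, from the last to the first, are at most $L,L/4,L/16,\dots$. Since $f(4^{-r}L)\le(1+2r)4^{-r}f(L)$, subadditivity gives
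\[
L\cdot\CDL(I)=O\big(\sqrt{f(L)}\big)\cdot\Big(2+\sum_{r\ge0}2^{-r}\sqrt{1+2r}\Big)=O\big(\sqrt{f(L)}\big).
\]
This is \eqref{eq:main}. For \eqref{eq:other}, apply Lemma~\ref{lem:other} to the same pieces. In every epoch it holds with $\Lambda=O(\ln(eT/\delta))$ and $D=O(\ln(eT))$, and the sum over the complete epochs is again geometric.

\emph{Running time.} In round $t$ we have $4^D\le4t$. The active path has at most $D+1$ nodes. Each node $v$ belongs to $D+1$ groups, which are indexed by the nodes of one root-to-leaf path. A clock value lies in at most one block for each $k$, so $|\mathcal T_t(v)|=O(D^3)$.

We store one value of $W$ for each $(u,k,a)$ and one pair $F^\pm$ for each $(u,k,a,v)$. Entries are allocated on first use and tagged with the index $\ell$ of the block in which they were last written. A missing or outdated entry is read as $1$. Step 1 then takes $O(D^4)$ operations, and the other steps take $O(D^3)$. All numbers are rationals with $\mathrm{poly}(t)$ bits, so the computation is also polynomial in the bit model.
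\end{proof}

\appendix

\section{ECE and Squared Calibration Error on Every Window}\label{app:other}

\begin{lemma}\label{lem:other}
Let $\Lambda=\lceil\log_2(2N/\delta)\rceil$. On the event of Lemma~\ref{lem:noise}, every window $I\subseteq[N]$ of length $L$ satisfies
\[
L\cdot\ECE(I)=O(L^{2/3}\Lambda^{1/3}),\qquad L\cdot K_2(I)=O(DL^{1/3}\Lambda^{2/3}).
\]
\end{lemma}

\begin{proof}
The group of the root contains every node, so the nonempty blocks of the root are windows. By (B2), subadditivity and a geometric sum, we may assume that $I$ is such a block. We may also assume $L\ge\Lambda$, since both errors are at most $1$.

Choose the integer $j\ge0$ with $\Lambda8^j\le L<8\Lambda8^j$, and put $\kappa=\Lambda2^j$. Then
\[
\kappa\le L^{1/3}\Lambda^{2/3},\qquad\kappa2^j\le L^{2/3}\Lambda^{1/3},\qquad L4^{-j}\le8\kappa.
\]
From $8^j\le4^D$ we get $j\le2D/3$, so $h_0\le3h_j$. Also $h_0\le\Lambda$. Lemma~\ref{lem:few} at the root gives $V(I)\le\kappa+3L4^{-j}\le25\kappa$. For $0\le a\le D$ we have $\beta\le3\Lambda$ in \eqref{eq:noise}. Thus
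\begin{equation}\label{eq:root}
Z(I,2^{-a})\le53\kappa2^a\qquad(0\le a\le D).
\end{equation}
Below, sums range over the nodes used in $I$, and we omit the argument $I$.

\emph{Rounding error.} There are $2^l$ nodes at depth $l$. Treating the depths $l<j$ and $l\ge j$ separately in \eqref{eq:round}, we obtain
\[
\sum_v|R_v|\le\sum_{l<j}h_l4^l+L2^{-j}=O(\kappa2^j),\qquad
\sum_v\frac{R_v^2}{n_v}\le\sum_{l<j}h_l2^l+L4^{-j}=O(\kappa).
\]

\emph{Noise.} By \eqref{eq:rate} and \eqref{eq:root} with $a=j$, we have $\sum_v|M_v|=O(\kappa2^j)$. Together with the bound on $\sum_v|R_v|$, this proves the claim for $\ECE$.

Now let $y_v=|M_v|/n_v\le1$. The nodes with $y_v<2^{1-D}$ contribute at most $4L/N\le4$ to $\sum_vM_v^2/n_v$. For any other node there is $a\in[D]$ with $y_v/4<2^{-a}\le y_v/2$, and then $M_v^2/n_v\le8\cdot2^{-a}(|M_v|-2^{-a}n_v)_+$. By \eqref{eq:root},
\[
\sum_v\frac{M_v^2}{n_v}\le4+8\sum_{a=1}^D2^{-a}Z(I,2^{-a})=O(D\kappa).
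\]
The claim for $K_2$ follows from $(R_v+M_v)^2\le2R_v^2+2M_v^2$.
\end{proof}

\end{document}
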